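# A short proof for an equality test of high-dimensional covariance matrices under the strongly spiked eigenvalue model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ishii, Yata and Aoshima proposed an equality test of two high-dimensional covariance matrices whose statistic has a $\chi^2_1$ null limit under the strongly spiked eigenvalue (SSE) model. We give a short, self-contained proof of this theorem and of its companion on the power, under the original assumptions. The noise in the cross data matrix is a product of two independent matrices, so elementary variance bounds control it. The off-diagonal noise in the dual covariance matrix is an average of such products and inherits the bounds. The proof needs no truncation of the spectrum and treats all eigenstructures at once.

*Keywords:* Cross-data-matrix methodology, Decoupling, HDLSS, Noise-reduction methodology, SSE model

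*2000 MSC:* primary 62H15, secondary 62H25

## 1. Introduction

This paper concerns the comparison of two covariance matrices whose dimension may far exceed the sample sizes. For $i=1,2$, let $\mathbf X_i=[\mathbf x_{i1},\dots,\mathbf x_{in_i}]$ consist of $n_i\ge4$ i.i.d. $d$-vectors with mean $\boldsymbol\mu_i$ and covariance matrix $\boldsymbol\Sigma_i$. The two samples are independent. Let $\lambda_{1(i)}\ge\dots\ge\lambda_{d(i)}\ge0$ be the eigenvalues of $\boldsymbol\Sigma_i$, with orthonormal eigenvectors $\mathbf h_{s(i)}$, and write

$$\mathbf x_{ij}=\boldsymbol\mu_i+\sum_{s=1}^d\lambda_{s(i)}^{1/2}z_{sj(i)}\mathbf h_{s(i)},$$

where $(z_{1j(i)},\dots,z_{dj(i)})^T$ has mean zero and identity covariance matrix. Throughout, the scores $z_{sj(i)}$ have uniformly bounded fourth moments, $\lambda_{2(i)}>0$, and $\liminf_{d\to\infty}\lambda_{1(i)}/\lambda_{2(i)}>1$. As in Ishii et al. (2019), three further conditions are used, each for $i=1,2$.

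**(A-i)** $E(z_{qj(i)}^2z_{sj(i)}^2)=1$ and $E(z_{qj(i)}z_{sj(i)}z_{tj(i)})=E(z_{qj(i)}z_{sj(i)}z_{tj(i)}z_{uj(i)})=0$ whenever $q\notin\{s,t,u\}$.

**(A-ii)** $\liminf_{d\to\infty}\lambda_{1(i)}^2/\mathrm{tr}(\boldsymbol\Sigma_i^2)>0$.

**(A-iii)** The first scores $z_{1j(i)}$ are standard normal.

Condition (A-ii) is the SSE model of Aoshima and Yata (2018). The hypotheses are

$$H_0:\boldsymbol\Sigma_1=\boldsymbol\Sigma_2\quad\text{vs.}\quad H_1:\boldsymbol\Sigma_1\ne\boldsymbol\Sigma_2.\tag{1.1}$$

Li and Chen (2012) tested (1.1) in the absence of strong spikes. Ishii et al. (2016) treated a single dominant spike with fixed sample sizes. Ishii et al. (2019) handled (A-ii) by combining the noise-reduction (NR) method of Yata and Aoshima (2012) with the cross-data-matrix (CDM) method of Yata and Aoshima (2010). Their main result, Theorem 4.1, gives the null distribution, and their Theorem 4.2 gives the power. We know of no other proof of these theorems.

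Later work has studied related estimators. Wang and Huang (2022) developed a perturbation theory for the CDM method. Nakayama (2026) gave short derivations of error bounds for both methods, assuming independent sub-Gaussian scores and a fixed number of spikes. Dinh et al. (2026) analyzed sample eigenstructures under eighth moments when the effective rank is small relative to the sample size. Those assumptions do not follow from (A-i) to (A-iii).

We prove both theorems of Ishii et al. (2019) from one set of bounds for the CDM noise. The bounds are carried over to the NR noise by averaging over splits of the sample. This averaging is the classical decoupling device; see Bourgain and Tzafriri (1987) and Lemmas 5.60 and 5.63 in Vershynin (2012). Gram matrices with the diagonal removed were studied by Koltchinskii and Giné (2000) and Abbe et al. (2022). Our eigenvector step is a rank-one case of the argument of Davis and Kahan (1970), and it uses the same orthogonal decomposition as Ishii et al. (2019). Our contribution is to observe that decoupling links the two methods with no loss in the spectral gap, and to build the proof on that link.

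Section 2 recalls the test and describes its earlier proof. Section 3 gives the noise bounds, Section 4 states the theorems, and Section 5 concludes. The estimators are treated in Appendix A, and Appendix B contains every proof.

## 2. The earlier test procedure and its proof

All limits are taken as $m=\min\{d,n_{\min}\}\to\infty$, where $n_{\min}=\min\{n_1,n_2\}$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes constants depending only on the bound for the fourth moments.

### 2.1. The test procedure for (1.1)

Put $\boldsymbol\Sigma_{i\star}=\boldsymbol\Sigma_i-\lambda_{1(i)}\mathbf h_{1(i)}\mathbf h_{1(i)}^T$, $\kappa_i=\mathrm{tr}(\boldsymbol\Sigma_{i\star})$ and $\delta_i=\mathrm{tr}(\boldsymbol\Sigma_{i\star}^2)$. We drop the class index when only one class is involved.

Let $\mathbf P=\mathbf I_n-\mathbf 1_n\mathbf 1_n^T/n$, where $\mathbf 1_n$ is the vector of ones. The dual covariance matrix is $\mathbf S_D=(n-1)^{-1}\mathbf P\mathbf X^T\mathbf X\mathbf P$. Let $\hat\lambda_1$ be its largest eigenvalue, with unit eigenvector $\hat{\mathbf u}$. The NR estimators are

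$$\tilde\lambda_1=\hat\lambda_1-\frac{\mathrm{tr}(\mathbf S_D)-\hat\lambda_1}{n-2},\qquad \tilde{\mathbf h}_1=\frac{\mathbf X\mathbf P\hat{\mathbf u}}{\{(n-1)\tilde\lambda_1\}^{1/2}},\qquad \hat\kappa=\mathrm{tr}(\mathbf S_D)-\tilde\lambda_1.\tag{2.1}$$

Split the sample into its first $n'=\lceil n/2\rceil$ and last $n''=n-n'$ observations. One prime or two primes mark a quantity computed from the first or second half, with $n'$ or $n''$ in place of $n$. The cross data matrix and the CDM estimator of $\delta$ are

$$\mathbf S_C=\frac{(\mathbf X'\mathbf P')^T\mathbf X''\mathbf P''}{\{(n'-1)(n''-1)\}^{1/2}},\qquad \hat\delta=\|\mathbf S_C\|_F^2-\|\mathbf S_C\|^2.$$

For the two classes together, define

$$\kappa_\star=\frac12\Big(\frac{\kappa_1}{\kappa_2}+\frac{\kappa_2}{\kappa_1}\Big),\qquad \delta_\star=\frac12\Big(\frac{\delta_1}{\delta_2}+\frac{\delta_2}{\delta_1}\Big),\qquad \eta=\sum_{i=1}^2\frac{\delta_i^{1/2}}{\lambda_{1(i)}}.$$

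Substituting $\hat\kappa_i$, $\hat\delta_i$ and $\tilde\lambda_{1(i)}$ gives $\tilde\kappa_\star$, $\tilde\delta_\star$ and $\hat\eta$. Define $\xi,\hat\xi\in[0,1]$ by

$$\xi^2=1-(\mathbf h_{1(1)}^T\mathbf h_{1(2)})^2,\qquad \hat\xi^2=1-\min\{1,(\tilde{\mathbf h}_{1(1)}^T\tilde{\mathbf h}_{1(2)})^2\}.$$

The statistic of Ishii et al. (2019) is

$$T_{\rm IYA}=\tilde\kappa_\star\tilde\delta_\star\,\frac{(\tilde\lambda_{1(1)}-\tilde\lambda_{1(2)})^2+2\tilde\lambda_{1(1)}\tilde\lambda_{1(2)}\,\hat\xi^{\,2(1+\hat\eta)}}{\sum_{i=1}^2 2\tilde\lambda_{1(i)}^2/(n_i-1)}.$$

For $\alpha\in(0,1/2)$, the test rejects $H_0$ when $T_{\rm IYA}\ge c_1(\alpha)$, the $(1-\alpha)$-quantile of $\chi_1^2$. Appendix A shows that all denominators are positive with probability tending to one.

### 2.2. The earlier proof

The difficulty lies in the error rates of the estimators, which are Lemmas A.1 to A.3 of Ishii et al. (2019). Their proofs cut the spectrum at a fixed index and distinguish cases according to the limits of $\lambda_2^2/\delta$ and $\lambda_1^2/\delta$. They also draw on four earlier papers:

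- the proofs of Lemmas 3 and 4 in Yata and Aoshima (2012);
- Lemmas 3 and 12 and (A.10) in Yata and Aoshima (2013);
- Lemma 2.1 in Ishii et al. (2016);
- Lemma S2.1, (S6.23) and (S6.26) in Aoshima and Yata (2018).

We use none of these results and do not need those case distinctions.

**Remark 2.1.** The step leading to (B.11) in Ishii et al. (2019) takes a fixed integer $g$ with $\lambda_g/\lambda_1\to0$. The assumptions do not always provide one. For $\lambda_s=d/s$ we have $\lambda_1/\lambda_2=2$ and $\lambda_1^2/\mathrm{tr}(\boldsymbol\Sigma^2)\ge6/\pi^2$, but $\lambda_g/\lambda_1=1/g$. The proof below covers such spectra as well.

## 3. A representation of the noise for the SSE model

Fix one class. Let $\boldsymbol\Gamma=\boldsymbol\Sigma_\star/\lambda_1$ and

$$\rho=\|\boldsymbol\Gamma\|=\lambda_2/\lambda_1,\qquad \sigma=\|\boldsymbol\Gamma\|_F=\delta^{1/2}/\lambda_1,\qquad \tau=\mathrm{tr}(\boldsymbol\Gamma)=\kappa/\lambda_1.$$

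The standing assumptions and (A-ii) give

$$0<\sigma\le\tau,\qquad \sigma=O(1),\qquad \limsup\rho<1.\tag{3.1}$$

Write $\mathbf x_j-\boldsymbol\mu=\lambda_1^{1/2}(z_{1j}\mathbf h_1+\mathbf y_j)$. The noise $\mathbf y_j$ is orthogonal to $\mathbf h_1$ and has covariance matrix $\boldsymbol\Gamma$. Let $\mathbf z=(z_{11},\dots,z_{1n})^T$, let $\bar z$ be the average of its entries, and put

$$\mathbf Y=\frac{[\mathbf y_1,\dots,\mathbf y_n]}{(n-1)^{1/2}},\qquad \mathbf F=\frac{[\mathbf 1_n,\mathbf z]}{(n-1)^{1/2}},\qquad \mathbf g=\frac{\mathbf P\mathbf z}{(n-1)^{1/2}}=\mathbf F(-\bar z,1)^T.$$

Then $s_1=\|\mathbf g\|^2$ is the sample variance of the first scores. By Chebyshev's inequality,

$$\bar z=O_p(n^{-1/2}),\qquad s_1=1+O_p(n^{-1/2}),\qquad \mathbf F^T\mathbf F=\mathbf I_2+o_p(1).\tag{3.2}$$

Since $\mathbf X\mathbf P=\{(n-1)\lambda_1\}^{1/2}(\mathbf h_1\mathbf g^T+\mathbf Y\mathbf P)$, we have the exact formulas

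$$\frac{\mathbf S_C}{\lambda_1}=\mathbf g'\mathbf g''^T+\mathbf P'\mathbf N\mathbf P'',\qquad \frac{\mathbf S_D}{\lambda_1}=\mathbf g\mathbf g^T+\mathbf P\mathbf M\mathbf P+\frac{\tau}{n-1}\mathbf P,\tag{3.3}$$

where

$$\mathbf N=\mathbf Y'^T\mathbf Y'',\qquad \mathbf M=\mathbf Y^T\mathbf Y-\frac{\tau}{n-1}\mathbf I_n.$$

The matrix $\mathbf N$ is the easier one, because its two factors are independent.

**Lemma 3.1.** *Condition (A-i) implies*

$$E\big|\|\mathbf N\|^2-\rho^2\big|+E\big|\|\mathbf N\|_F^2-\sigma^2\big|\le C\sigma^2n^{-1/2},\tag{3.4}$$

$$E\|\mathbf F'^T\mathbf N\|_F+E\|\mathbf N\mathbf F''\|_F\le C\sigma n^{-1/2},\qquad E\|\mathbf F'^T\mathbf N\mathbf F''\|_F\le C\sigma/n.\tag{3.5}$$

To pass from $\mathbf N$ to $\mathbf M$, let $J$ run over the subsets of $\{1,\dots,n\}$ of size $n'$. Let $\mathbf N_J$ be the matrix $\mathbf N$ computed from the split $(J,J^c)$. Let $\mathbf B_J$ be the symmetric $n\times n$ matrix with $\mathbf N_J$ in the block $J\times J^c$, $\mathbf N_J^T$ in the block $J^c\times J$, and zeros elsewhere.

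Any two distinct indices are separated by a fraction $2n'n''/\{n(n-1)\}$ of the splits. Comparing entries therefore gives

$$\mathbf M=\mathbf D+c\,\operatorname*{ave}_J\mathbf B_J,\qquad c=\frac{n\{(n'-1)(n''-1)\}^{1/2}}{2n'n''}\le\frac{n(n-2)}{n^2-1}<1,\tag{3.6}$$

where $\mathbf D$ is the diagonal part of $\mathbf M$ and "ave" is the arithmetic mean. Hence $\mathbf M$ inherits the bounds for $\mathbf N$.

**Lemma 3.2.** *Condition (A-i) implies*

$$\|\mathbf M\|\le\rho+O_p(\sigma n^{-1/4}),\qquad |\mathrm{tr}(\mathbf M)|+\|\mathbf M\mathbf F\|_F=O_p(\sigma n^{-1/2}),\qquad \|\mathbf F^T\mathbf M\mathbf F\|_F=O_p(\sigma/n).$$

**Remark 3.1.** The coefficient of $\rho$ is one because $\|\mathbf B_J\|=\|\mathbf N_J\|$ and $c<1$. So the gap in (3.1) survives however many eigenvalues are comparable to $\lambda_1$. Also, every error carries the factor $\sigma$, so the case $\sigma\to0$ needs no separate treatment.

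## 4. Size and power for the SSE model

We now state the two theorems of Ishii et al. (2019), keeping their numbers.

**Theorem 4.1.** *Suppose that (A-i) to (A-iii) and $H_0$ hold. Then $T_{\rm IYA}$ converges in distribution to $\chi_1^2$ as $m\to\infty$.*

For the power, fix a constant $\gamma>0$ and put

$$K=\sum_{i=1}^2\frac{2\lambda_{1(i)}^2}{n_i},\qquad \omega=\frac{\lambda_{1(1)}-\lambda_{1(2)}}{K^{1/2}},$$

$$\Delta_\star=(\lambda_{1(1)}-\lambda_{1(2)})^2+2\lambda_{1(1)}\lambda_{1(2)}\,\xi^{2(1+\eta+\gamma)}.$$

Let $F_{\omega^2}$ be the distribution function of $(Z+\omega)^2$, where $Z$ is standard normal.

**Theorem 4.2.** *Suppose that (A-i) and (A-ii) hold, and let $m\to\infty$.*

*(a) If $K/\Delta_\star\to0$, then $\mathrm{Power}(T_{\rm IYA})\to1$.*

*(b) If (A-iii) holds, then $\mathrm{Power}(T_{\rm IYA})\ge1-F_{\omega^2}\big(\kappa_\star^{-1}\delta_\star^{-1}c_1(\alpha)\big)+o(1)$.*

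**Remark 4.1.** The proofs never use the third-moment condition in (A-i), so it can be dropped from both theorems.

## 5. Conclusion

The NR and CDM methods can be analyzed together. By (3.6), the noise of the former is a small diagonal matrix plus an average of noise matrices of the latter. Variance bounds for one product of independent matrices, followed by two rank-one perturbation steps, then give the size and power of $T_{\rm IYA}$. No relation among the growth rates of $d$, $n_1$ and $n_2$ is required.

## Appendix A. Estimation of the parameters in the test procedure

### Appendix A.1. The NR estimators

**Lemma A.1.** *Suppose that (A-i) and (A-ii) hold. In each class,*

$$\tilde\lambda_1/\lambda_1=s_1+O_p(\sigma/n),\qquad \hat\kappa/\kappa=1+O_p(n^{-1/2}).$$

*For the two classes together,*

$$\hat\xi^2=\xi^2+O_p\big(\xi n_{\min}^{-1/2}+\eta n_{\min}^{-1}\big).\tag{A.1}$$

### Appendix A.2. The CDM estimator

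**Lemma A.2.** *Suppose that (A-i) and (A-ii) hold. In each class, $\hat\delta/\delta=1+O_p(n^{-1/2})$.*

## Appendix B. Proofs

The proofs appear in the order of the statements. The theorems rest on Appendix A, and Appendix A rests on Section 3. We write $\mathbf A\preceq\mathbf B$ when $\mathbf B-\mathbf A$ is positive semidefinite.

***Proof of Lemma 3.1.*** For real numbers $b_1,\dots,b_d$, (A-i) gives

$$E\Big(\sum_sb_sz_{sj}\Big)^4=\sum_sb_s^4E(z_{sj}^4)+3\sum_{s\ne t}b_s^2b_t^2\le C\Big(\sum_sb_s^2\Big)^2.$$

Hence, for every nonrandom $d$-vector $\mathbf a$,

$$E\{(\mathbf a^T\mathbf y_j)^4\}\le C(\mathbf a^T\boldsymbol\Gamma\mathbf a)^2.\tag{B.1}$$

Let $\mathbf A$ be a nonrandom matrix with columns $\mathbf a_k\in\mathbb R^d$, and put $\mathbf R=\mathbf A^T(\mathbf Y\mathbf Y^T-\boldsymbol\Gamma)\mathbf A$. The entry $R_{kl}$ has mean $\mathbf a_k^T\boldsymbol\Gamma\mathbf a_l/(n-1)$ and variance $n(n-1)^{-2}\mathrm{Var}\{(\mathbf a_k^T\mathbf y_1)(\mathbf a_l^T\mathbf y_1)\}$. By (B.1) and the Cauchy–Schwarz inequality,

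$$E(R_{kl}^2)\le C(\mathbf a_k^T\boldsymbol\Gamma\mathbf a_k)(\mathbf a_l^T\boldsymbol\Gamma\mathbf a_l)/n.$$

Summing shows that $E\|\mathbf R\|_F$ and $E|\mathrm{tr}(\mathbf R)|$ are at most $Cn^{-1/2}\|\boldsymbol\Gamma^{1/2}\mathbf A\|_F^2$. Let $\|\cdot\|_\bullet$ be the spectral or the Frobenius norm. Then

$$E\big|\|\mathbf Y^T\mathbf A\|_\bullet^2-\|\boldsymbol\Gamma^{1/2}\mathbf A\|_\bullet^2\big|\le Cn^{-1/2}\|\boldsymbol\Gamma^{1/2}\mathbf A\|_F^2,\tag{B.2}$$

because the absolute difference is at most $\|\mathbf R\|_F$ for the first norm and equals $|\mathrm{tr}(\mathbf R)|$ for the second.

Apply (B.2) to $\mathbf Y'$ with $\mathbf A=\mathbf Y''$, conditionally on $\mathbf Y''$. This replaces $\|\mathbf N\|_\bullet^2$ by $\|\mathbf Y''^T\boldsymbol\Gamma^{1/2}\|_\bullet^2$. Next apply it to $\mathbf Y''$ with $\mathbf A=\boldsymbol\Gamma^{1/2}$, which replaces the latter by $\|\boldsymbol\Gamma\|_\bullet^2$. Since $n',n''\ge n/3$ and $E\|\boldsymbol\Gamma^{1/2}\mathbf Y''\|_F^2\le2\sigma^2$, each mean absolute error is at most $C\sigma^2n^{-1/2}$. This proves (3.4).

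For (3.5), put $\mathbf W=[\mathbf Y\mathbf F,\ n^{-1/2}\mathbf Y]$. The terms of

$$\mathbf a^T\mathbf Y\mathbf F=(n-1)^{-1}\sum_j(\mathbf a^T\mathbf y_j)(1,z_{1j})$$

are i.i.d. with mean zero. So (B.1) and the Cauchy–Schwarz inequality give $E\|\mathbf a^T\mathbf Y\mathbf F\|^2\le C\mathbf a^T\boldsymbol\Gamma\mathbf a/n$. Together with $E(\mathbf Y\mathbf Y^T)\preceq2\boldsymbol\Gamma$, this yields

$$E(\mathbf W\mathbf W^T)\preceq C\boldsymbol\Gamma/n.\tag{B.3}$$

Consequently, any two independent samples, from the same class or from different classes, satisfy

$$E\|\mathbf W'^T\mathbf W''\|_F^2=\mathrm{tr}\{E(\mathbf W'\mathbf W'^T)E(\mathbf W''\mathbf W''^T)\}\le\frac{C\,\mathrm{tr}(\boldsymbol\Gamma'\boldsymbol\Gamma'')}{n'n''}\le\frac{C\sigma'\sigma''}{n'n''},\tag{B.4}$$

where the primes refer to the two samples. For the two halves of one sample, $\mathbf F'^T\mathbf N\mathbf F''$, $\mathbf F'^T\mathbf N/\sqrt{n''}$ and $\mathbf N\mathbf F''/\sqrt{n'}$ are blocks of $\mathbf W'^T\mathbf W''$. This proves (3.5). $\square$

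***Proof of Lemma 3.2.*** We bound the two terms in (3.6). The diagonal entries of $\mathbf D$ are $(\|\mathbf y_j\|^2-\tau)/(n-1)$. They are i.i.d. with mean zero, and (A-i) gives

$$\mathrm{Var}(\|\mathbf y_j\|^2)=\sum_{s\ge2}(\lambda_s/\lambda_1)^2\,\mathrm{Var}(z_{sj}^2)\le C\sigma^2.$$

Thus $\|\mathbf D\|_F$ and $\mathrm{tr}(\mathbf D)=\mathrm{tr}(\mathbf M)$ are $O_p(\sigma n^{-1/2})$. By (3.2), so is $\|\mathbf D\mathbf F\|_F$. Moreover,

$$E\|\mathbf F^T\mathbf D\mathbf F\|_F\le\frac n{(n-1)^2}E\Big\{(1+z_{11}^2)\,\big|\|\mathbf y_1\|^2-\tau\big|\Big\}\le C\sigma/n.$$

Each split $(J,J^c)$ of the sample has the same distribution as the original split. The rows of $\mathbf F$ in $J$ and in $J^c$ form the matrices $\mathbf F'$ and $\mathbf F''$ of that split, multiplied by positive scalars less than one. Also, $\|\mathbf B_J\|=\|\mathbf N_J\|$, and $|x-\rho|\le|x^2-\rho^2|^{1/2}$ for $x\ge0$. Lemma 3.1 therefore gives, for every $J$,

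$$E\big|\|\mathbf B_J\|-\rho\big|\le C\sigma n^{-1/4},\qquad E\|\mathbf B_J\mathbf F\|_F\le C\sigma n^{-1/2},\qquad E\|\mathbf F^T\mathbf B_J\mathbf F\|_F\le C\sigma/n.$$

Average these bounds over $J$. The lemma follows from (3.6) by the triangle inequality and Markov's inequality. $\square$

***Proof of Theorem 4.1.*** At first assume only (A-i) and (A-ii). Put $L=2\lambda_{1(1)}\lambda_{1(2)}/K$ and

$$G_i=\Big(\frac{n_i}2\Big)^{1/2}\Big(\frac{\tilde\lambda_{1(i)}}{\lambda_{1(i)}}-1\Big),\qquad w_i=\Big(\frac{2\lambda_{1(i)}^2}{n_iK}\Big)^{1/2},\qquad G=w_1G_1-w_2G_2.$$

By Lemmas A.1 and A.2, the ratios of $\tilde\lambda_{1(i)}$, $\hat\kappa_i$ and $\hat\delta_i$ to their targets tend to one in probability. This property is preserved by sums, products, quotients and square roots of positive quantities. Hence

$$T_{\rm IYA}=\kappa_\star\delta_\star\{1+o_p(1)\}\big\{(G+\omega)^2+L\hat\xi^{\,2(1+\hat\eta)}\big\},\qquad \hat\eta/\eta=1+o_p(1).\tag{B.5}$$

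Here $\eta=\sigma_1+\sigma_2$ is bounded by (3.1).

We have $w_1^2+w_2^2=1$, and Lemma A.1 gives $G_i=(n_i/2)^{1/2}(s_{1(i)}-1)+o_p(1)$. Thus $G=O_p(1)$. Under (A-iii), $(n_i-1)s_{1(i)}$ is distributed as $\chi^2_{n_i-1}$, so the independent variables $G_1$ and $G_2$ are asymptotically standard normal. So is $G$, as one sees by passing to subsequences on which $(w_1,w_2)$ converges.

Now assume $H_0$ as well. For large $d$ we have $\omega=\xi=0$, $\kappa_\star=\delta_\star=1$ and $L\le n_{\min}$. By (A.1), $n_{\min}\hat\xi^2=O_p(\eta)$. In particular, with probability tending to one, $\hat\xi^2\le n_{\min}^{-1/2}$ and $\hat\eta\ge\eta/2$. On that event,

$$L\hat\xi^{\,2(1+\hat\eta)}\le n_{\min}\hat\xi^2\,n_{\min}^{-\eta/4}=O_p\big(\eta\,n_{\min}^{-\eta/4}\big)=O_p(1/\log n_{\min}),$$

where we used $xe^{-x}\le1$ with $x=(\eta/4)\log n_{\min}$. Thus (B.5) becomes $T_{\rm IYA}=G^2+o_p(1)$, which proves the theorem. $\square$

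***Proof of Theorem 4.2.*** We use (B.5) and $\kappa_\star\delta_\star\ge1$.

(a) The hypothesis says that $\omega^2+L\xi^{2(1+\eta+\gamma)}\to\infty$. By passing to subsequences, we may assume that either $|\omega|\to\infty$ or $\omega$ is bounded. In the first case, $(G+\omega)^2\to\infty$ in probability.

In the second case, $\lambda_{1(1)}/\lambda_{1(2)}\to1$, so $L=O(n_{\min})$. The hypothesis then forces $n_{\min}\xi^2\to\infty$, and (A.1) gives $\hat\xi^2/\xi^2=1+o_p(1)$. With probability tending to one, $\hat\eta\le\eta+\gamma$, and then

$$L\hat\xi^{\,2(1+\hat\eta)}\ge L\hat\xi^{\,2(1+\eta+\gamma)}=L\xi^{2(1+\eta+\gamma)}\{1+o_p(1)\}.$$

In both cases, $T_{\rm IYA}\to\infty$ in probability.

(b) Put $t=\{c_1(\alpha)/(\kappa_\star\delta_\star)\}^{1/2}$, which is bounded. For each fixed $\varepsilon>0$, (B.5) gives

$$\mathrm{Power}(T_{\rm IYA})\ge\Pr(|G+\omega|\ge t+\varepsilon)+o(1)\ge1-F_{\omega^2}(t^2)-\varepsilon+o(1).$$

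The second inequality holds because the distribution function of $G$ converges uniformly to the standard normal one, whose density is less than $1/2$. Let $\varepsilon\downarrow0$. $\square$

***Proof of Lemma A.1.*** We work on the event $s_1>0$, whose probability tends to one. There $\hat\lambda_1>0$, so $\mathbf P\hat{\mathbf u}=\hat{\mathbf u}$. Put $\mathbf e=s_1^{-1/2}\mathbf g=s_1^{-1/2}\mathbf F(-\bar z,1)^T$. Lemma 3.2 and (3.2) give

$$\|\mathbf M\mathbf e\|=O_p(\sigma n^{-1/2}),\qquad \mathbf e^T\mathbf M\mathbf e=O_p(\sigma/n),$$

$$r:=\mathrm{tr}(\mathbf P\mathbf M)=\mathrm{tr}(\mathbf M)-\mathbf 1_n^T\mathbf M\mathbf 1_n/n=O_p(\sigma n^{-1/2}).$$

Write $\hat{\mathbf u}=a\mathbf e+\mathbf v$ with $\mathbf e^T\mathbf v=0$. The sign of $\hat{\mathbf u}$ does not affect the lemma, so we take $a\ge0$. Both $\mathbf e$ and $\mathbf v$ are fixed by $\mathbf P$. With $\theta=\hat\lambda_1/\lambda_1-\tau/(n-1)$, formula (3.3) turns the eigenvalue equation into

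$$\theta\hat{\mathbf u}=s_1a\,\mathbf e+\mathbf P\mathbf M\hat{\mathbf u}.\tag{B.6}$$

The Rayleigh quotient of $\mathbf S_D$ at $\mathbf e$ gives $\theta\ge s_1+\mathbf e^T\mathbf M\mathbf e$. Hence $\theta-\|\mathbf M\|\ge1-\rho+o_p(1)$ by Lemma 3.2. Multiplying (B.6) by $\mathbf v^T$ gives

$$(\theta-\|\mathbf M\|)\|\mathbf v\|^2\le\|\mathbf v\|\,\|\mathbf M\mathbf e\|.$$

By (3.1), it follows that $\|\mathbf v\|=O_p(\sigma n^{-1/2})$ and $a=(1-\|\mathbf v\|^2)^{1/2}=1+O_p(\sigma/n)$. Multiplying (B.6) by $\mathbf e^T$ now gives

$$\theta-s_1=\mathbf e^T\mathbf M\mathbf e+\mathbf e^T\mathbf M\mathbf v/a=O_p(\sigma/n).$$

By (3.3), $\mathrm{tr}(\mathbf S_D)/\lambda_1=s_1+r+\tau$. Substituting into (2.1), we obtain

$$\frac{\tilde\lambda_1}{\lambda_1}=s_1+\frac{(n-1)(\theta-s_1)-r}{n-2}=s_1+O_p(\sigma/n),\qquad \frac{\hat\kappa}{\lambda_1}=\tau+O_p(\sigma n^{-1/2}).$$

Since $\sigma\le\tau=\kappa/\lambda_1$, the first two claims follow.

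For the direction, (2.1) gives

$$\tilde{\mathbf h}_1=(\lambda_1/\tilde\lambda_1)^{1/2}\big\{as_1^{1/2}\mathbf h_1+as_1^{-1/2}\mathbf Y\mathbf F(-\bar z,1)^T+\mathbf Y\mathbf v\big\}.$$

Recall that $\mathbf W=[\mathbf Y\mathbf F,\ n^{-1/2}\mathbf Y]$ and that $n^{1/2}\|\mathbf v\|=O_p(1)$. Restoring the class index, we get

$$\tilde{\mathbf h}_{1(i)}=\{1+O_p(\sigma_i/n_i)\}\mathbf h_{1(i)}+\mathbf W_i\mathbf b_i\tag{B.7}$$

for some random vector $\mathbf b_i$ with $\|\mathbf b_i\|=O_p(1)$.

Because $\boldsymbol\Gamma_1\preceq\mathbf I_d-\mathbf h_{1(1)}\mathbf h_{1(1)}^T$, (B.3) gives $E\|\mathbf W_1^T\mathbf h_{1(2)}\|^2\le C\xi^2/n_1$. The same holds with the classes exchanged. By (B.4), $\|\mathbf W_1^T\mathbf W_2\|_F=O_p(\eta/n_{\min})$. Taking the inner product of the two expansions (B.7) therefore gives

$$\tilde{\mathbf h}_{1(1)}^T\tilde{\mathbf h}_{1(2)}=\mathbf h_{1(1)}^T\mathbf h_{1(2)}+O_p\big(\xi n_{\min}^{-1/2}+\eta n_{\min}^{-1}\big).$$

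This implies (A.1), since $x\mapsto1-\min\{1,x^2\}$ is Lipschitz. $\square$

***Proof of Lemma A.2.*** For a matrix $\mathbf A$, put

$$\psi(\mathbf A)=(\|\mathbf A\|_F^2-\|\mathbf A\|^2)^{1/2}=\min_{\|\mathbf u\|=1}\|\mathbf A(\mathbf I-\mathbf u\mathbf u^T)\|_F.$$

The last expression shows that $\psi$ is 1-Lipschitz in the Frobenius norm. By definition, $\hat\delta^{1/2}=\psi(\mathbf S_C)$.

Let $\mathbf Q'$ and $\mathbf Q''$ be the orthogonal projections onto the orthogonal complements of the column spaces of $\mathbf F'$ and $\mathbf F''$. Put $\mathbf N_0=\mathbf Q'\mathbf N\mathbf Q''$. With probability tending to one, $\mathbf I-\mathbf Q'=\mathbf F'(\mathbf F'^T\mathbf F')^{-1}\mathbf F'^T$, and likewise for $\mathbf Q''$. So (3.2) and (3.5) give

$$\|\mathbf N-\mathbf N_0\|_F\le\|(\mathbf I-\mathbf Q')\mathbf N\|_F+\|\mathbf N(\mathbf I-\mathbf Q'')\|_F=O_p(\sigma n^{-1/2}).\tag{B.8}$$

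Since $\mathbf P'\mathbf N_0\mathbf P''=\mathbf N_0$, it follows from (3.3) that

$$\hat\delta^{1/2}/\lambda_1=\psi(\mathbf g'\mathbf g''^T+\mathbf N_0)+O_p(\sigma n^{-1/2}).$$

We have $\mathbf N_0^T\mathbf g'=\mathbf 0$ and $\mathbf N_0\mathbf g''=\mathbf 0$. Hence $\mathbf g'\mathbf g''^T+\mathbf N_0$ has squared Frobenius norm $s_1's_1''+\|\mathbf N_0\|_F^2$ and squared spectral norm $\max\{s_1's_1'',\|\mathbf N_0\|^2\}$. Here $s_1's_1''=1+o_p(1)$, while $\|\mathbf N_0\|^2\le\|\mathbf N\|^2=\rho^2+o_p(1)$ by (3.4). So (3.1) gives $\psi(\mathbf g'\mathbf g''^T+\mathbf N_0)=\|\mathbf N_0\|_F$ with probability tending to one. Finally, (B.8) and (3.4) yield

$$\hat\delta^{1/2}/\lambda_1=\|\mathbf N\|_F+O_p(\sigma n^{-1/2})=\sigma\{1+O_p(n^{-1/2})\}.$$

As $\sigma=\delta^{1/2}/\lambda_1$, the lemma follows. $\square$
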